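\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dcost}{dcost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Min-Sum Clustering (on a Budget): The Threshold Is $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many outliers a polynomial time algorithm needs in order to
match the optimal cost of metric min-sum $k$-clustering. If $n'$ points can be
placed in $k$ clusters at cost $B$, our randomized algorithm places
$(1/\sqrt2-\eps)n'$ points in $k$ clusters at cost at most $B$. Under the
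Almost-Exponential Time Hypothesis, no larger constant is possible. More
generally, for every $\rho<1/\sqrt2$, the best cost at which $\rho n'$ points
can be clustered in polynomial time is $2\rho^2$ times the optimum for $n'$
points, up to an arbitrarily small error. The number of clusters is part of
the input and is never exceeded. The threshold is specific to polynomial time:
in quasi-polynomial time, the same rounding procedure clusters a strictly
larger fraction of the points.
\end{abstract}

\section{Introduction}

In min-sum $k$-clustering, points of a metric space are grouped into $k$
disjoint clusters, and every pair of points in a common cluster pays its
distance. Banerjee, Ostrovsky, and Rabani~\cite{BOR21} showed that outliers
can be traded for cost in this problem. If the optimum must cluster $n'$
points, then in polynomial time one can cluster $(1-\eps)n'$ points at
$O(1/\eps^3)$ times the optimal cost. We ask for the true rate of this trade.
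In particular, how many points must an efficient algorithm give up so as to
pay {\em no more} than the optimum? This is the same as asking for the best
approximation ratio for {\em budgeted min-sum clustering}: given $k$ and $B$,
put as many points as possible in $k$ clusters of total cost at most $B$.

We show that the answer is $1/\sqrt2$. More generally, for $\rho\le1/\sqrt2$
we cluster $(1-\eps)\rho n'$ points at $2\rho^2$ times the optimal cost for
$n'$ points. For example, $70\%$ of the points can be clustered within the
optimal cost, and almost half of them within half of it. The factor $2\rho^2$
cannot be improved, even when $n'$ is the size of the whole input, assuming
the Almost-Exponential Time Hypothesis (Almost-ETH) of
Manurangsi~\cite{Man26}. The lower bound holds for all $\rho\le1$. We do not
match it above $1/\sqrt2$, so the best ratio for the problem with few or no
outliers remains open.

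Tight bounds for min-sum clustering in general metrics were known only for
small $k$. For constant $k$, Guttmann-Beck and Hassin~\cite{GH98} gave a
$2$-approximation. Without outliers there is also an approximation
scheme~\cite{FKKR03}, which was recently made fixed parameter
tractable~\cite{KLRSZ26}. For arbitrary $k$, the best published ratio is
$O(\log n)$~\cite{BFSS19}, and the best published hardness is
$1.415$~\cite{CKL21}. A constant ratio is attainable with $O(k)$
clusters~\cite{BCR01}, or with outliers as described above. The latter result
is the closest to ours. Its constants were not optimized, and when $30\%$ of
the points may be discarded its analysis gives a factor above $10^4$. See
also~\cite{NRS23} for low dimensional metrics, \cite{KLRSZ25} for squared
Euclidean distances, and~\cite{DK26} for coresets.

Our starting point is a linear program with a variable for each possible
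cluster, as in~\cite{BOR21}. Two obstacles stand in the way of a tight result.
First, we cannot solve the program, as separating its dual includes the
densest $k$-subgraph problem. The usual remedy is to charge each cluster as a
star around one of its points, which loses a factor of $2$. That factor is all
that we may lose, so nothing is left for the rounding. Second, even if the
program could be solved, independent rounding~\cite{FGMS06} would guarantee
only a $1-1/e\approx0.632$ fraction of the points, which is less than
$1/\sqrt2$.

We overcome the first obstacle by showing that the two losses never need to
fall on the same points. When a part of a cluster is hard to find, this is
because there are very many candidates for it, all equally good as leaves of a
star. We can then use a tiny fraction of each candidate. We call this a
{\em cloud}. The rest of the cluster, its {\em core}, lies in a small known
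set, where it can be optimized by the exhaustive sampling method
of~\cite{AKK99}. Only pairs inside a cloud pay the factor of $2$. Clouds are
spread so thinly that the law of large numbers rounds them with no further
loss.

To overcome the second obstacle, we give a cluster some points of a second
core, its {\em guest}, that meets its own core. (Sampling a second set is also
how Feige and Vondr\'ak~\cite{FV06} pass $1-1/e$ for allocation problems.) The
danger is the one described in~\cite{BOR21}: the points of a small cluster
cannot afford to join a large one, as their distances get multiplied by its
cardinality. We avoid it by pairing only cores that have the same first point
in a random order, as in min-wise hashing~\cite{Bro97}. A given common point
of $H$ and $H'$ is first in both with probability $1/|H\cup H'|$. This
probability cancels the cardinality in the triangle inequality, however
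different the two sizes are.

Section~\ref{sec:def} sets up the relaxation and solves it.
Section~\ref{sec:alg} presents the rounding and states the results, the main
ones being Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}. The
analysis is in Section~\ref{sec:proofs}, and the lower bound is in
Section~\ref{sec:hard}.

\section{Definitions and Preliminary Claims}\label{sec:def}

Let $(X,d)$ be a metric space on $n$ points with integer distances. We
identify sets and points with their indicator functions. For
$f,g:X\to\mathbb{R}_{\ge0}$, put
$$
|f|=\sum_x f(x),\qquad d(f,g)=\sum_{x,y}f(x)g(y)d(x,y),\qquad
\cost(f)=\tfrac12 d(f,f).
$$
Let $\opt(X,n',k)$ be the least total cost of at most $k$ disjoint sets that
together contain at least $n'$ points. The following facts are standard. The
second is an averaging argument, and the others are sums of triangle
inequalities.

\begin{proposition}\label{pr:star}
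Let $f,g\ge0$, let $c,x,y\in X$, and let $Y\subset X$ be nonempty.
\begin{enumerate}
\item $d(f,g)\le|g|\,d(c,f)+|f|\,d(c,g)$. Hence $\cost(f)\le|f|\,d(c,f)$ and
      $|Y|\cost(f)\le|f|\,d(Y,f)$.
\item Some $c'\in Y$ satisfies $|Y|\,d(c',Y)\le2\cost(Y)$.
\item $|f|\,d(x,y)\le d(x,f)+d(y,f)$.
\end{enumerate}
\end{proposition}

A {\em fractional clustering} is a list of functions $f_1,f_2,\ldots\ge0$, its
{\em parts}, with $\sum_if_i\le1$ pointwise. Its {\em mass} is $\sum_i|f_i|$
and its cost is $\sum_i\cost(f_i)$. Multiplying all the parts by $t\le1$
multiplies the mass by $t$ and the cost by $t^2$.

\begin{proposition}\label{pr:pipage}
A fractional clustering of mass $N$ can be turned in polynomial time into a
clustering of $\lfloor N\rfloor$ points, with no increase in the cost or in
the number of parts.
\end{proposition}

\begin{proof}
This is pipage rounding~\cite{AS04}. As $d(x,x)=0$, the cost is affine in
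$(f_i(x))_i$ for each $x$, so all the mass of $x$ can be moved to a single
part. Next, if two points have fractional mass, the cost is a concave function
of an amount transferred from one to the other. So one of them can be made
integral. Repeat, and drop the last fractional point.
\end{proof}

Fix $k<n'\le n$ and a budget $B\ge\opt(X,n',k)$, so $B>0$. Let $\delta>0$ be a
sufficiently small constant with $1/\delta\in\mathbb{N}$, and put
$\eta=\delta^{10}$. A {\em column} is a pair $(H,\nu)$, where the {\em core}
$H$ is a subset of $X$, and the {\em cloud} $\nu$ is $\eta$ times the
indicator of a subset of $X\setminus H$. Its size is $|H|+|\nu|$, and its
{\em discounted cost} is
$$
\dcost(H,\nu)=\cost(H)+d(H,\nu)+\tfrac12\cost(\nu).
$$
Thus pairs inside the cloud are charged half their cost. Our relaxation has a
variable for each column.
\begin{equation}\label{eq:LP}
\begin{array}{lll}
\hbox{maximize}&\sum_i z_i\,(|H_i|+|\nu_i|)&\\
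\hbox{s.t.}&\sum_i z_i\,(H_i(x)+\nu_i(x))\le1&\forall x\in X\\
&\sum_i z_i\le k&\\
&\sum_i z_i\dcost(H_i,\nu_i)\le B&\\
&z\ge0.&
\end{array}
\end{equation}
Its dual is
\begin{equation}\label{eq:dual}
\begin{array}{lll}
\hbox{minimize}&|\alpha|+\lambda k+\mu B&\\
\hbox{s.t.}&\ip{1-\alpha}{H_i+\nu_i}-\mu\dcost(H_i,\nu_i)\le\lambda&\forall i\\
&\alpha,\lambda,\mu\ge0.&
\end{array}
\end{equation}
We do not know how to find the most violated constraint. However, we can find
a column that is nearly as good as every {\em set}, and this suffices.

\begin{lemma}\label{lm:oracle}
Given a pseudometric $d$ and $\phi:X\to(-\infty,1]$, one can find in
polynomial time a column $(H,\nu)$ such that for all $Y\subset X$,
$$
\ip{\phi}{H+\nu}-\dcost(H,\nu)\ge\ip{\phi}{Y}-\cost(Y)-4\delta|Y|.
$$
\end{lemma}

\begin{proof}
Let $Y$ maximize the right-hand side, and put $m=|Y|$. If $m=0$, the empty
column will do. We describe a procedure that guesses a constant number of
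points and of integers in $[0,n]$. The algorithm tries all the guesses and
returns the best column that it sees.

Deleting $x$ from $Y$ does not help, so $d(x,Y)\le1$ for all $x\in Y$. By
Proposition~\ref{pr:star}, the diameter of $Y$ is at most $2/m$. Guess $m$ and
a point of $Y$, and let $X_0\supset Y$ be the ball of radius $2/m$ around that
point. We proceed in at most $1/\delta$ rounds, maintaining a known set
$W\subset X_0$ with $|W|\le m/(\delta\eta)$. Initially $W=\emptyset$. In a
given round, write $A=Y\cap W$ and $L=Y\setminus W$, and guess $\ell=|L|$.

We first find a core $H\subset W$ with
\begin{equation}\label{eq:core}
\ip{\phi}{H}-\cost(H)-d(H,L)\ge\ip{\phi}{A}-\cost(A)-d(A,L)-3\delta m.
\end{equation}
For $x\in W$, the value $d(x,A)$ is the mean of $|A|\,d(x,a)\in[0,4]$ over
$a\in A$. The average $g(x)$ over $s$ random points of $A$ has expected
absolute error at most $2/\sqrt s$. So for $s=4/(\delta^2\eta)^2$, some sample
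gives $\sum_{x\in W}|g(x)-d(x,A)|\le\delta m$. Guess it. In the same way guess
$g'$ with $\sum_{x\in W}|g'(x)-d(x,L)|\le\delta m$. (For an empty set use the
zero function.) Solve the linear program
$$
\max\Big\{\ip{\phi-g/2-g'}{f}:\ f\in[0,1]^W,\
\sum_{x\in W}|d(x,f)-g(x)|\le\delta m\Big\}.
$$
The set $A$ is feasible. On feasible solutions, the objective is within
$\delta m/2$ of $F(f)=\ip{\phi-g'}{f}-\cost(f)$. Hence the optimal $f$ has
$F(f)\ge F(A)-\delta m$. Since $F$ is multilinear, we can round $f$ to a set
$H$ with $F(H)\ge F(f)$. Replacing $g'$ by $d(\cdot,L)$ changes each of $F(H)$
and $F(A)$ by at most $\delta m$, which proves~\eqref{eq:core}.

If $\ell=0$, we are done. Otherwise, guess $c\in L$ with
$\ell\,d(c,L)\le2\cost(L)$. For $y\in X_0\setminus W$ put
$$
\psi(y)=\phi(y)-d(y,H)-\tfrac{\ell}{2}\,d(y,c)\le1.
$$
Among the points with $\psi>0$, let $S$ consist of the $\ell/\eta$ with the
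largest values, or of all of them if there are fewer. Let $\nu=\eta S$. Then
$\ip{\psi}{\nu}\ge\ip{\psi}{L\setminus S}$. Indeed, if $|S|=\ell/\eta$, then
$\ell\min_S\psi$ lies between the two sides, and otherwise $\psi\le0$ on
$L\setminus S$. Also $\cost(\nu)\le\ell\,d(c,\nu)$, because $|\nu|\le\ell$.
Therefore
$$
\ip{\phi}{\nu}-d(H,\nu)-\tfrac12\cost(\nu)\ \ge\ \ip{\psi}{\nu}\ \ge\
\ip{\psi}{L}-|L\cap S|\ \ge\ \ip{\phi}{L}-d(H,L)-\cost(L)-|L\cap S|.
$$
If $|L\cap S|\le\delta m$, adding~\eqref{eq:core} shows that $(H,\nu)$ is as
required. If not, add $S$ to $W$ and start a new round. This increases $|W|$
by at most $m/\eta$ and increases $|Y\cap W|$ by more than $\delta m$, so it
happens fewer than $1/\delta$ times.
\end{proof}

Put
$$
M=\frac{n'}{\delta k},\qquad \Delta=\frac{2Bk}{(\delta n')^2},\qquad
\hbox{so that}\quad M^2\Delta=\frac{2B}{\delta^4k}.
$$

\begin{lemma}\label{lm:LP}
One can compute in polynomial time a list of nonempty columns $(H_i,\nu_i)$
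with weights $z_i\in(0,1]$ such that the following hold.
\begin{enumerate}
\item $\sum_iz_i(H_i+\nu_i)\le1$ pointwise, $\sum_iz_i\le(1+2\delta)k$, and
      $\sum_iz_i\dcost(H_i,\nu_i)\le B$.
\item $(1-10\delta)n'\le\sum_iz_i(|H_i|+|\nu_i|)\le n'$.
\item Each column has size at most $M$, and its support has diameter at most
      $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the ellipsoid method on~\eqref{eq:dual}, with the added constraint that
the objective is at most $(1-5\delta)n'$. Given a nonnegative candidate that
obeys this constraint, apply Lemma~\ref{lm:oracle} to $\mu d$ and
$\phi=1-\alpha$. The resulting column is violated. Otherwise, every set $Y$
would satisfy $(1-4\delta)|Y|\le\ip{\alpha}{Y}+\lambda+\mu\cost(Y)$, and
summing over the clusters of an optimal solution would show that the objective
is at least $(1-4\delta)n'$. So the method ends with polynomially many columns
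that certify infeasibility. By duality, the restriction of~\eqref{eq:LP} to
these columns has value at least $(1-5\delta)n'$. Solve it, and scale $z$ down
if necessary so that its value is at most $n'$.

Discard the columns of size less than $\delta n'/k$. This loses at most
$\delta n'$. For each other column, write $f_i=H_i+\nu_i$, and delete from it
all points $x$ with $d(x,f_i)>B/(\delta n')$. As $\sum_iz_id(f_i,f_i)\le4B$,
this loses at most $4\delta n'$. By Proposition~\ref{pr:star}, what remains of
the column has diameter at most $\Delta$. As $M\ge2$, we can cut it into at
most $1+2|f_i|/M$ columns with disjoint supports and size at most $M$, each of
weight $z_i$. The total weight grows by at most $2n'/M=2\delta k$, and the
discounted cost does not grow. Finally, a nonempty column has weight at most
$1/\eta$, and we replace it by copies of weight at most $1$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

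Procedure {\sc Round} turns the output of Lemma~\ref{lm:LP} into a fractional
clustering in three phases. It uses the constants
$$
q=0.708,\qquad\gamma=0.076.
$$
Write $h_i=|H_i|$ and $w(x)=\sum_{i:\,x\in H_i}z_i\le1$. Column $i$ is
{\em solid} if $|\nu_i|<0.52\,h_i$, and {\em cloudy} otherwise. We describe
the procedure over the reals. It suffices to compute its output to inverse
polynomial accuracy, rounding down.

Phase 1 groups the columns into {\em bundles}. Give the points independent
uniform ranks in $[0,1]$. The {\em pivot} of a solid column is the point of
least rank in its core. Solid columns with the same pivot form a bundle, and
each cloudy column forms a bundle by itself. Every bundle has weight at most
$1$, since solid columns in a bundle share a point of their cores. For solid
columns $i,j$ in the same bundle, possibly with $i=j$, put
$$
t_{ij}=\frac{2\gamma\,h_j\,|H_i\cup H_j|}{h_i^2+h_j^2}
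\le(1+\sqrt2)\gamma<\frac1{2e}.
$$
For all other pairs put $t_{ij}=0$. Let $r_i=\sum_jz_jt_{ij}H_j$.

Each bundle $b$ now draws a {\em host}, which is column $i\in b$ with
probability $z_i$, and nothing with the remaining probability. It also draws a
{\em guest} from the same distribution. All draws are independent, and
$\omega_b$ denotes the pair drawn by $b$. Each bundle that has a host will
produce one part. In Phases 2 and 3, expectations are over the $\omega_b$,
with the bundles held fixed.

Phase 2 distributes the points of the cores. It treats each $x$ with
$w=w(x)>0$ separately. Call $b$ {\em direct} if it has a host whose core
contains $x$. Let $p_b$ be the probability of this event, so $\sum_bp_b=w$.
For $s\in[0,1]$ put
$$
F_b(s)=\begin{cases}1-(1-e^{-sp_b})/p_b&\hbox{if $b$ is direct,}\\
1&\hbox{otherwise.}\end{cases}
$$
Then $0\le F_b\le1$ and $\EE F_b(s)=e^{-sp_b}$. Let
$\xi(w)=\int_0^1e^{-sw}ds$. A direct bundle receives the {\em base share}
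$$
a_b(x)=\frac{q-\gamma w}{\xi(w)}\int_0^1e^{-sp_b}\prod_{b'\ne b}F_{b'}(s)\,ds,
$$
and the other bundles have $a_b(x)=0$. (This is the contention resolution
scheme of Lee and Singla~\cite{LS18}, averaged over its arrival times and
scaled down.)

Next, set the {\em remainder} of $x$ to $\prod_bF_b(1)$, and make two passes
over the bundles in nondecreasing order of $p_b$.
\begin{itemize}
\item In the first pass, a direct bundle with host $i$ requests $r_i(x)$.
\item In the second pass, a bundle with host $i$ and guest $j$ such that
      $x\in H_j\setminus H_i$ requests $t_{ij}$.
\end{itemize}
A bundle $b$ that makes a request takes the fraction
$$
\theta=\frac{\hbox{its request}}{\EE[\,\hbox{current remainder}\mid\omega_b\,]}
$$
of the current remainder. (Compare Alaei's magician~\cite{Ala14}.) Let
$a'_b(x)$ and $a''_b(x)$ be the amounts that $b$ takes in the two passes. Put
$u(x)=\sum_b(a_b+a'_b+a''_b)(x)$, and $u(x)=0$ if $w(x)=0$.

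\begin{lemma}\label{lm:shares}
We always have $\theta\le1$ and $u(x)\le1$. Conditioned on $\omega_b$, a
request of $b$ is met exactly in expectation, and if $b$ is direct then
$$
\EE[a_b(x)\mid\omega_b]=q-\gamma w(x),\qquad
\EE[a_b(x)^2\mid\omega_b]\le0.533.
$$
Consequently $\EE[a'_b+a''_b\mid\hbox{$i$ is the host of $b$}]=r_i$, and
$\EE u(x)\le0.9\,w(x)$.
\end{lemma}

\begin{proof}
By convexity, $\xi(w)\ge1-\frac1e+(1-\frac2e)(1-w)\ge q-\gamma w$. A direct
bundle has $-F_b'(s)=e^{-sp_b}$. By the product rule, the base shares
therefore sum to at most $1-\prod_bF_b(1)$. Their means follow from
independence. For the second moment, use
$F_{b'}(s)F_{b'}(s')\le F_{b'}(\max\{s,s'\})$, and the same inequality for
$e^{-sp_b}$, to get
$$
\EE[a_b(x)^2\mid\omega_b]\le\frac{(q-\gamma w)^2}{\xi(w)^2}\int_0^12se^{-sw}ds
=(q-\gamma w)^2\Big(1+\frac{\sinh w-w}{\cosh w-1}\Big)
\le(q-\gamma w)^2\Big(1+\frac w3\Big).
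$$
The last step compares power series term by term. The final expression
increases on $[0,1]$, and at $w=1$ it is below $0.533$.

We show that $\theta\le1$ by induction along the two passes. At all times the
remainder is a product with one factor for each bundle $b$, and this factor
depends only on $\omega_b$. In particular, $\theta$ is easy to compute. The
factor of $b$ has mean at most $e^{-p_b}$. An outcome $\omega_b$ makes at most
one request, and until then the factor is $F_b(1)$. So the denominator of
$\theta$ is at least $\Lambda F_b(1)e^{p_b}$, where $\Lambda$ is the current
mean of the remainder. Now $\Lambda$ is $e^{-w}\ge1/e$ minus the expected
amount taken so far. As $r_i(x)\le p_{b'}/(2e)$ for $i\in b'$, a bundle $b'$
takes in expectation at most $p_{b'}^2/(2e)$ in the first pass, and at most
$p_{b'}/(2e)$ in the two passes together.

Consider $b$ in the first pass, and write $p=p_b$. The earlier bundles have
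$\sum p_{b'}^2\le p(1-p)$, so $\Lambda\ge(2-p(1-p))/(2e)$. Also
$F_b(1)e^p=e^p-(e^p-1)/p\ge p/2+p^2/3$. The denominator is thus at least
$$
\frac p{2e}\Big(1+\frac{2p}3\Big)\Big(1-\frac{p(1-p)}2\Big)
=\frac p{2e}\Big(1+\frac p6+\frac{p^2}6+\frac{p^3}3\Big)\ge r_i(x).
$$
In the second pass, $F_b(1)=1$ and $\Lambda\ge1/e-1/(2e)\ge t_{ij}$. Hence
$\theta\le1$, and so $u(x)\le1$. Requests are met by the definition of
$\theta$, and $\EE u(x)\le(q+\frac1{2e})w\le0.9\,w$.
\end{proof}

Phase 3 gives the clouds what is left. Put
$$
\sigma_i=\begin{cases}1/\sqrt2&\hbox{if $i$ is solid,}\\
1/\sqrt2+2\gamma h_i/|\nu_i|&\hbox{if $i$ is cloudy,}\end{cases}
\qquad R(x)=\frac{1-\delta}{1-\EE u(x)},\qquad
Z=\sum_{\mathrm{hosts}\ i}\sigma_i\nu_i.
$$
Note that $\sigma_i\le1/\sqrt2+0.152/0.52<1$ and $R\le10$. With all operations
taken pointwise, let $\hat\nu_i=\sigma_i\nu_iR\,(1-u)$. A bundle $b$ with host
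$i$ outputs the part
$$
f_b=a_b+a'_b+a''_b+\frac{\hat\nu_i}{\max\{1,RZ\}}.
$$
These parts form a fractional clustering, because
\begin{equation}\label{eq:total}
\sum_bf_b=u+(1-u)\min\{1,RZ\}\le1.
\end{equation}

We can now define procedure {\sc Budgeted}$(X,k,n',B)$. If $k<\delta^{-6}$, it
follows~\cite{GH98}. It enumerates centers $c_1,\dots,c_k$ and sizes
$m_1+\dots+m_k=n'$, and uses minimum cost flow to find disjoint sets $C_i$ of
these sizes that minimize $\sum_im_id(c_i,C_i)$. It returns the best such
clustering, multiplied by $1/\sqrt2$. If $k\ge\delta^{-6}$, it applies
Lemma~\ref{lm:LP}, runs {\sc Round}, keeps the $k$ parts of largest mass, and
scales them down as far as needed to cost at most $B$. It repeats this
polynomially many times, and returns the outcome of largest mass.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a randomized polynomial time algorithm with the
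following guarantee. Given a metric space $X$, integers $k,n'$, and
$\rho\le1/\sqrt2$, it finds with high probability at most $k$ disjoint
clusters that contain at least $\lfloor(1-\eps)\rho n'\rfloor$ points and cost
at most $2\rho^2\cdot\opt(X,n',k)$.
\end{theorem}

\begin{proof}
If $n'\le k$, use singletons. Otherwise, take $\delta$ to be a small multiple
of $\eps$. Say that $B$ is accepted if {\sc Budgeted} returns cost at most $B$
and mass at least $(1-\eps)n'/\sqrt2$. By Corollary~\ref{cor:budgeted} below,
each $B\ge\opt(X,n',k)$ is accepted with high probability. So binary search
over the integers finds an accepted $B\le\opt(X,n',k)$. Multiply its solution
by $\sqrt2\rho$ and apply Proposition~\ref{pr:pipage}.
\end{proof}

Almost-ETH~\cite{Man26} asserts that for every $c>0$, 3SAT on $N$ variables
cannot be decided in time $O(2^{N^{1-c}})$. We assume it for randomized
algorithms. The next theorem is proved in Section~\ref{sec:hard}.

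\begin{theorem}\label{thm:hard}
Assume Almost-ETH, and fix $\rho\in(0,1]$ and $\eps>0$. Given a metric space
on $n$ points with distances $1$ and $2$, and numbers $k,B$, no randomized
polynomial time algorithm distinguishes between these cases:
\begin{enumerate}
\item $\opt(X,n,k)\le B$;
\item $\opt(X,\lfloor\rho n\rfloor,k)>(2\rho^2-\eps)B$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
For every $\eps>0$, budgeted min-sum clustering has a randomized polynomial
time $(1/\sqrt2-\eps)$-approximation. Assuming Almost-ETH, it has no
$(1/\sqrt2+\eps)$-approximation in randomized polynomial time.
\end{corollary}

\begin{proof}
Run Theorem~\ref{thm:main} with $\rho=1/\sqrt2$ and accuracy $\eps/2$ for
every $n'$. To absorb the floor, also try all clusterings of at most $2/\eps$
points. Return the largest solution within the budget. For the lower bound,
use Theorem~\ref{thm:hard} with $\rho=1/\sqrt2+\eps$.
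\end{proof}

We give two complements, which are proved at the end of
Section~\ref{sec:proofs}. The first shows that our lower bound cannot be
strengthened to NP-hardness, unless NP has randomized quasi-polynomial time
algorithms. (Note that $1/\sqrt2<0.7072$.)

\begin{theorem}\label{thm:qp}
For every fixed $\eps>0$, budgeted min-sum clustering has a randomized
$(0.708-\eps)$-approximation that runs in quasi-polynomial time.
\end{theorem}

\begin{theorem}\label{thm:relaxed}
Fix a rational $\tau\ge1$, and weaken the triangle inequality to
$d(x,y)\le\tau(d(x,c)+d(c,y))$. Then Theorems~\ref{thm:main}
and~\ref{thm:hard} hold with $2\tau\rho^2$ in place of $2\rho^2$, the latter
for distances $1$ and $2\tau$. The threshold of the budgeted problem is
$1/\sqrt{2\tau}$.
\end{theorem}

For instance, the threshold for squares of metrics is $1/2$. The algorithm
applies to squared Euclidean distances, though the lower bound does not.

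\section{Proofs}\label{sec:proofs}

The results rest on the following property of the rounding. The constants
hidden by $O(\cdot)$ do not depend on $\delta$.

\begin{theorem}\label{thm:round}
Let $k\ge\delta^{-6}$. The output of {\sc Round} satisfies the following.
\begin{enumerate}
\item Its expected cost is at most $(1+O(\delta))B$.
\item With probability $1-O(\delta^2)$, it has at most $(1+3\delta)k$ parts,
      and its mass is at least
      $\sum_iz_i\big(qh_i+|\nu_i|/\sqrt2\big)-O(\delta)n'$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:budgeted}
If $B\ge\opt(X,n',k)$, then with high probability {\sc Budgeted} returns at
most $k$ parts, of cost at most $B$ and mass at least
$(1/\sqrt2-O(\delta))n'$.
\end{corollary}

\begin{proof}
If $k<\delta^{-6}$, Proposition~\ref{pr:star} gives
$\sum_i\cost(C_i)\le\sum_im_id(c_i,C_i)\le2\opt(X,n',k)$, and the scaling
halves the cost. Otherwise, by Markov's inequality, the cost of {\sc Round} is
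at most $1+\delta$ times its mean with probability at least $\delta/2$. With
probability at least $\delta/4$, the second assertion of
Theorem~\ref{thm:round} holds as well. In that event, keeping $k$ parts and
scaling them lose an $O(\delta)$ fraction of the mass. Now use $q>1/\sqrt2$
and Lemma~\ref{lm:LP}.
\end{proof}

We turn to Theorem~\ref{thm:round}. We use the Efron--Stein
inequality~\cite{Ste86}: if $\Phi$ is a function of independent variables, and
$D_v$ is its change when variable $v$ is resampled, then
$\Var\Phi\le\frac12\sum_v\EE D_v^2$. Notice that resampling $\omega_b$ changes
$u$ only on the cores of the old and new host and guest of $b$. These contain
at most $4M$ points, and they contain a given $x$ with probability at most
$4p_b$.

The first lemma says that $\hat\nu_i$ behaves like the fixed function
$\sigma_i\nu_i$.

\begin{lemma}\label{lm:cloud}
Fix the bundles and an outcome $\omega_b$ with host $i$. Put
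$g=a_b+a'_b+a''_b$. Taking expectations over the draws of the other bundles,
\begin{align*}
\EE|\hat\nu_i|&\ge(1-\delta)\sigma_i|\nu_i|-O(\delta n'/k),\\
\EE\cost(f_b)&\le\EE\big[\cost(g)+\sigma_id(g,\nu_i)\big]
+\sigma_i^2\cost(\nu_i)+O(\delta B/k).
\end{align*}
\end{lemma}

\begin{proof}
Fix $\kappa:X\to[0,1]$, and consider $\Phi=\ip{\kappa}{\hat\nu_i}$, at first
without fixing $\omega_b$. By the choice of $R$, its mean is
$\bar\Phi=(1-\delta)\sigma_i\ip{\kappa}{\nu_i}$. Resampling the draws of one
bundle changes $\Phi$ by at most $40\eta M$. The expected absolute changes sum
over all bundles to at most $10\sum_x\nu_i(x)\cdot4w(x)\le40M$. Hence
$\Var\Phi\le800\eta M^2$. Setting $\omega_b$ to a given value changes $\Phi$
by at most $40\eta M$, so
$$
\EE\big[\,|\Phi-\bar\Phi|\ \big|\ \omega_b\big]=O(\sqrt\eta M)=O(\delta^5M).
$$
The choice $\kappa=1$ gives the first claim.

Let $x$ lie in the support of the host or in the core of the guest. The guest
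is the host itself or shares its pivot, so $x$ is within $2\Delta$ of every
point in the support of $\nu_i$. Take $\kappa=d(x,\cdot)/(2\Delta)$ on that
support. It follows that
$\zeta(x)=\max\{0,\,d(x,\hat\nu_i)-\sigma_id(x,\nu_i)\}$ has conditional mean
$O(\delta^5M\Delta)$. As $\hat\nu_i\le10\nu_i$, we have
$$
d(g,\hat\nu_i)\le\sigma_id(g,\nu_i)+\ip{\zeta}{g},\qquad
d(\hat\nu_i,\hat\nu_i)\le\sigma_id(\hat\nu_i,\nu_i)+10\ip{\zeta}{\nu_i}
\le\sigma_i^2d(\nu_i,\nu_i)+11\ip{\zeta}{\nu_i}.
$$
Here $|\nu_i|\le M$, and $g\le1$ is supported on a set of at most $2M$ points
that is determined by $\omega_b$. So the error terms have mean
$O(\delta^5M^2\Delta)=O(\delta B/k)$. Finally, $f_b\le g+\hat\nu_i$.
\end{proof}

The requests add both mass and cost. We measure these by two functions of the
ranks:
$$
G=\sum_{i,j}z_iz_jt_{ij}h_j,\qquad
T=\sum_{i,j}z_iz_jt_{ij}\big(d(H_j,H_i+\sigma_i\nu_i)+\cost(H_j)\big).
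$$
Let $v(x)\le w(x)$ be the weight of the solid columns whose core contains $x$.

\begin{lemma}\label{lm:guests}
Taking expectations over the ranks, $\EE G=\gamma\sum_xv(x)^2$ and
$\Var G=O(M^2k)$. Moreover,
$$
\EE T\le\sum_{i\ \mathrm{solid}}z_i\big(0.462\cost(H_i)+0.108\,d(H_i,\nu_i)\big).
$$
\end{lemma}

\begin{proof}
A point $x\in H_i\cap H_j$ is the pivot of both solid columns $i,j$ with
probability $1/|H_i\cup H_j|$. This cancels the factor $|H_i\cup H_j|$ in
$t_{ij}$. So, with $i,j$ ranging over the solid columns whose cores
contain $x$,
$$
\EE G=\sum_x\sum_{i,j}z_iz_j\frac{2\gamma h_j^2}{h_i^2+h_j^2}
=\gamma\sum_xv(x)^2,
$$
by symmetry between $i$ and $j$.

For $T$, apply Proposition~\ref{pr:star} at the common pivot. A solid column
has $|H_i+\sigma_i\nu_i|\le1.368\,h_i$. Therefore
$$
\EE T\le\sum_x\sum_{i,j}z_iz_j\frac{2\gamma h_j}{h_i^2+h_j^2}
\Big(h_jd(x,H_i)+\frac{h_j}{\sqrt2}d(x,\nu_i)+1.368\,h_id(x,H_j)+\cost(H_j)\Big).
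$$
Exchange the names $i,j$ in the last two terms. Write $D=d(x,H_i)$ and
$K=\cost(H_i)/h_i$, so $0\le K\le D$ by Proposition~\ref{pr:star}. The summand
becomes $2\gamma z_iz_j$ times
$$
\frac{(h_j^2+1.368\,h_ih_j)D+h_i^2K+h_j^2\,d(x,\nu_i)/\sqrt2}{h_i^2+h_j^2}
\le1.348\,D+0.337\,K+\frac{d(x,\nu_i)}{\sqrt2}.
$$
By linearity it suffices to check this at $K=0$ and at $K=D$. These cases
follow from $1.368^2\le4\cdot1.348\cdot0.348$ and $1.368\le2\cdot0.685$,
respectively. Sum over $j$, whose total weight is at most $1$, and then over
$x\in H_i$. The values $D$ sum to $2\cost(H_i)$, and the values $K$ sum to
$\cost(H_i)$. The bound follows, as $0.152\cdot3.033<0.462$ and
$0.152/\sqrt2<0.108$.

For the variance, resample the rank of $x$. Let $\mu_x,\mu'_x\le1$ be the
weight of the columns with pivot $x$ before and after. Only these columns can
change their pivot. As bundles have weight at most $1$, the change in $G$ is
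at most $2M(\mu_x+\mu'_x)$. Since $\sum_x\mu_x^2\le\sum_x\mu_x\le2k$, we get
$\Var G=O(M^2k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We start with the cost. Suppose that $b$ has host $i$. Then
$a_b+a'_b\le H_i$, so
$$
\cost(a_b+a'_b+a''_b)\le\cost(a_b)+d(H_i,a'_b+a''_b)+\cost(a''_b).
$$
By Lemma~\ref{lm:shares} and the Cauchy--Schwarz inequality, the first term
has conditional mean at most $0.533\cost(H_i)$. The second has conditional
mean $d(H_i,r_i)$. If the guest is $j$, then $a''_b\le H_j$ and
$\EE[a''_b\mid\omega_b]\le t_{ij}H_j$. So the third has conditional mean at
most $\sum_jz_jt_{ij}\cost(H_j)$. Also, the conditional mean of
$a_b+a'_b+a''_b$ is at most $qH_i+r_i$. Whatever the bundles are, column $i$
is a host with probability $z_i$. By Lemma~\ref{lm:cloud}, the expected total
cost is therefore at most
$$
\sum_iz_i\big(0.533\cost(H_i)+q\sigma_id(H_i,\nu_i)+\sigma_i^2\cost(\nu_i)\big)
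+\EE T+O(\delta B).
$$
After substituting Lemma~\ref{lm:guests}, a solid column contributes $z_i$
times at most
$$
0.995\cost(H_i)+0.61\,d(H_i,\nu_i)+\tfrac12\cost(\nu_i)\le\dcost(H_i,\nu_i).
$$
For a cloudy column, Proposition~\ref{pr:star} gives
$$
\big(\sigma_i^2-\tfrac12\big)\cost(\nu_i)
=\Big(\sigma_i+\frac1{\sqrt2}\Big)\frac{2\gamma h_i}{|\nu_i|}\cost(\nu_i)
\le0.26\,d(H_i,\nu_i).
$$
As $q+0.26<1$, it too contributes at most $z_i\dcost(H_i,\nu_i)$. This proves
the first assertion.

Now fix the bundles, and consider the mass. By Lemma~\ref{lm:shares},
$\EE|u|=\sum_xw(x)(q-\gamma w(x))+G$. By Lemma~\ref{lm:cloud}, the functions
$\hat\nu_i$ of the hosts have expected total mass at least
$\sum_iz_i\sigma_i|\nu_i|-O(\delta)n'$. Dividing them by $\max\{1,RZ\}$ loses
at most $\max\{0,RZ-1\}$ at each point. We have $\EE Z\le1-w\le1-\EE u$, so
$R\,\EE Z\le1-\delta$. As $Z$ is a sum of independent terms in $[0,\eta]$, we
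also have $\Var Z\le\eta\,\EE Z$. The inequality $y-\delta\le y^2/(4\delta)$,
applied to $y=R(Z-\EE Z)$, bounds the expected loss at a point by
$25\eta\,\EE Z/\delta$. These bounds sum to $O(\delta)n'$. So the expected
mass, given the bundles, is at least
\begin{equation}\label{eq:mass}
\sum_iz_i\Big(qh_i+\frac{|\nu_i|}{\sqrt2}\Big)
+\Big[G-\gamma\sum_xw(x)^2+2\gamma\sum_x(w(x)-v(x))\Big]-O(\delta)n'.
\end{equation}
Here we used $\sum_{i\ \mathrm{cloudy}}z_ih_i=\sum_x(w(x)-v(x))$. Since
$w^2-v^2\le2(w-v)$, the expression in square brackets is at least $G-\EE G$.

It remains to show concentration. Resampling $\omega_b$ has no effect unless
the old or the new outcome has a host, which happens with probability at most
$2\sum_{i\in b}z_i$. In that case it changes $u$ on at most $4M$ points, and
changes $Z$ by at most $2M$ in $\ell_1$ norm. By~\eqref{eq:total}, the mass
changes by at most $24M$. So its variance, given the bundles, is $O(M^2k)$. We
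have the same bound on $\Var G$, and $M^2k\le\delta^4n'^2$. By Chebyshev's
inequality, with probability $1-O(\delta^2)$, the value $G$ is within
$\delta n'$ of its mean and the mass is within $\delta n'$ of its conditional
mean. Together with~\eqref{eq:mass}, this gives the claimed mass. Given the
bundles, the number of hosts has mean and variance at most $(1+2\delta)k$, so
it exceeds $(1+3\delta)k$ with probability $O(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Samples of logarithmic size make clouds unnecessary, much as in the densest
subgraph algorithm of~\cite{FS97}. Let $Y,m,X_0$ be as in the proof of
Lemma~\ref{lm:oracle}. By Hoeffding's inequality, some sample of
$O(\delta^{-2}\log n)$ points of $Y$ gives $|g(x)-d(x,Y)|\le\delta$ for all
$x\in X_0$. Guess it. Maximize $\ip{\phi-g/2}{f}$ over $f\in[0,1]^{X_0}$,
subject to $|f|=m$ and $|d(x,f)-g(x)|\le\delta$ on $X_0$. The set $Y$ is
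feasible, and on feasible solutions the objective is within $\delta m/2$ of
$\ip{\phi}{f}-\cost(f)$. Rounding $f$ proves Lemma~\ref{lm:oracle} with
$\nu=0$. For $k\ge\delta^{-6}$, Theorem~\ref{thm:round} and the proof of
Corollary~\ref{cor:budgeted} now give mass $(q-O(\delta))n'$ at cost $B$.

For $k<\delta^{-6}$, discard and trim the clusters of an optimal solution on
$n'$ points as in Lemma~\ref{lm:LP}. This leaves sets $Y_i$ of diameter at
most $\Delta$, with at least $(1-5\delta)n'$ points in total. Put
$\delta'=\delta^3/k$. For each $i$, guess $m_i=|Y_i|$, a ball of radius
$\Delta$ that contains $Y_i$, and a sample of logarithmic size whose estimate
$g_i$ is within $\delta'm_i\Delta$ of $d(\cdot,Y_i)$ on the ball. Minimize
$\frac12\sum_i\ip{g_i}{f_i}$ over fractional clusterings in which $f_i$ is
supported on the ball, $|f_i|=m_i$, and
$|d(\cdot,f_i)-g_i|\le\delta'm_i\Delta$ on the ball. The optimum of this
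linear program costs at most $B+\delta'n'^2\Delta=(1+2\delta)B$, and we scale
it down. In both cases, finish by Proposition~\ref{pr:pipage} as in
Corollary~\ref{cor:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
The first and third assertions of Proposition~\ref{pr:star} acquire a factor
of $\tau$. Replace the coefficient $\frac12$ in $\dcost$ by $\frac1{2\tau}$.
Then $\frac1{2\tau}\cost(\nu)\le\frac\ell2d(c,\nu)$, so Lemma~\ref{lm:oracle}
holds with the same $\psi$. The diameter bounds, the sample sizes, and the
constants in the error terms change by factors that depend only on $\tau$. The
bound on $\EE T$ and the coefficient $0.26$ are multiplied by at most $\tau$.
So each column contributes at most $\tau z_i\dcost(H_i,\nu_i)$ to the expected
cost. For small $k$, the sets $C_i$ cost at most $2\tau\opt(X,n',k)$. Thus
Corollary~\ref{cor:budgeted} holds when the output is allowed to cost
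$\tau B$, and the upper bounds follow by scaling.

For the lower bound, give non-adjacent points distance $2\tau$ in
Section~\ref{sec:hard}. The budget becomes $(1+4\tau\delta)nm/2$, and the cost
of a set $Y$ is at least $\tau(|Y|(|Y|-1)-2e(Y))$. The rest is unchanged.
\end{proof}

\section{The Lower Bound}\label{sec:hard}

We use two known results. The first is due to
Manurangsi~\cite[Theorem~1]{Man26}. Assuming Almost-ETH, no polynomial time
algorithm, given an $N$-vertex graph $\Gamma$ and an integer $s$,
distinguishes the case that $\Gamma$ has an $s$-clique from the case that
every $s$ vertices span at most $2^{-\sqrt{\log N}}\binom s2$ edges. His
reduction is deterministic, so the statement for randomized algorithms follows
from the hypothesis for randomized algorithms. The second is due to Lazebnik
and Ustimenko~\cite{LU95}. For every prime $P$ there is an explicit
$P$-regular bipartite graph with $P^5$ vertices on each side and girth at
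least $10$.

As in earlier reductions~\cite{CKL21}, we encode a graph by distances $1$
and $2$. We overlay many copies of $\Gamma$, so that a single clique of
$\Gamma$ yields cliques that cover almost all the points.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\delta$ be a small multiple of $\eps$, and put $L=\ln(1/\delta)$. We may
assume that $s$, and hence $N$, exceeds any given constant, as otherwise
exhaustive search decides the instance. Add isolated vertices so that $\Gamma$
has a prime number $P\le2N$ of vertices. Take the bipartite graph above. Call
one side $X$, and call the vertices of the other side {\em copies}. By
K\H{o}nig's theorem, we can color its edges properly with the vertices of
$\Gamma$. Declare $x,y\in X$ adjacent if they are joined to a common copy by
edges whose colors are adjacent in $\Gamma$. By the girth, this copy is
unique. Adjacent points are at distance $1$, and other pairs are at distance
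$2$. Put
$$
n=P^5,\qquad m=\lfloor\delta s/L\rfloor,\qquad k=\lceil n/m\rceil,\qquad
B=(1+2\delta)\,nm/2.
$$

Suppose that $\Gamma$ has an $s$-clique. It induces a clique in the
neighborhood of each of the $n$ copies, and each point lies in exactly $s$ of
these cliques. Choose each of them independently with probability $L/s$.
Assign each covered point to one chosen clique that contains it, and cut the
points assigned to a clique into groups of size $m$. In expectation, at most
$\delta n$ points are uncovered, and at most $m\cdot nL/s\le\delta n$ are left
over from the cutting. So there are disjoint $m$-cliques that cover all but at
most $2\delta n$ points. Group the other points into sets of size $m$, one of
them possibly smaller. This gives $k$ clusters of total cost at most $B$.

Suppose instead that every $s$ vertices of $\Gamma$ span at most $\beta s^2/2$
edges, where $\beta=2^{-\sqrt{\log N}}$. Let $e(Y)$ be the number of adjacent
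pairs in $Y\subset X$, and first let $|Y|=m$. The graph on $Y$ has an
eigenvalue of at least $2e(Y)/m$, so it has at least $(2e(Y)/m)^4$ closed
walks of length $4$. At most $2m^3$ of these repeat a point. In any other such
walk, all four edges come from one copy, as otherwise the bipartite graph
would have a cycle of length at most $8$. A copy that supplies
$e_c\le\beta s^2/2$ edges to $Y$ supplies at most $(2e_c)^2$ walks, and
$\sum_c2e_c\le m^2$. Hence, for $s$ large enough,
$$
\Big(\frac{2e(Y)}{m^2}\Big)^4\le\frac2m+\frac{\beta s^2}{m^2}\le\delta^4.
$$
By averaging over the $m$-subsets of larger sets, and by extending smaller
ones, every $Y\subset X$ satisfies $e(Y)\le\delta(|Y|^2+m^2)$. Now
$\cost(Y)=|Y|(|Y|-1)-e(Y)$. By convexity, any $k$ disjoint sets with at least
$\lfloor\rho n\rfloor$ points in total cost at least
$$
(1-\delta)\frac{\lfloor\rho n\rfloor^2}k-n-\delta m^2k
\ge(\rho^2-O(\delta))\,nm>(2\rho^2-\eps)B.\qedhere
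$$
\end{proof}

\end{document}
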